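# An Activation Dichotomy for the Neural Conditional Dependence Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural conditional dependence (NCD) estimator maximizes the squared sample correlation of two regression residuals over neural test functions. It was introduced, with a consistency theorem for compact parameter sets, to guide a reframed Greedy Equivalence Search (GES). We show that this theorem is false as stated, and that every continuous activation falls into exactly one of two cases. In the first, some fixed architecture with bounded weights makes the unconditional estimator equal to 1 almost surely, for every density and every sample size $n\ge2$. In the second, every fixed architecture with bounded weights estimates its population value at rate $n^{-1/2}$ for every compactly supported density, up to the relative approximation error of the regressors. A Markov inequality characterizes the second case, which contains all analytic activations and only infinitely differentiable ones. With ReLU, four hidden units drive the estimator to 1 for every conditioning set and regression networks of any fixed size, so the reframed GES returns the complete graph. For nonpolynomial activations in the second case, suitable fixed networks make the search consistent on any faithful, compactly supported density, although the estimator can need a sample exponential in depth times input dimension. All results concern the estimator defined by the exact supremum.

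## 1 Introduction

Learning causal relations from observational data is a basic task in many sciences. Under the Markov and faithfulness assumptions, the conditional independence relations of the data determine the causal directed acyclic graph (DAG) up to Markov equivalence. Greedy Equivalence Search (GES) finds this equivalence class by inserting and then deleting edges (Chickering, 2002). Its classical guarantee relies on a parametric score.

Shen et al. (2022) observed that the search can instead be guided by any consistent estimator of a conditional dependence measure. They proposed the neural conditional dependence (NCD) estimator for this purpose. Two networks transform the variables, two more regress out the conditioning set, and the squared correlation of the residuals is maximized. Their Theorem 5 asserts consistency under compactness, continuity, integrability and correct specification of the regressions. None of these conditions distinguishes between continuous activation functions.

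In this paper, we determine how far such a guarantee can hold. Correlation is unchanged by rescaling, so a network with tiny outputs competes on equal terms with every other network. The relevant class therefore consists of the *normalized* networks, and bounding the weights need not make that class compact. We show that the activation function decides the matter, and that only two extreme behaviors occur.

In addition, we follow both behaviors through the regression step and into the search. The failure for ReLU networks survives regression networks of any fixed size. For well-behaved activations, the assumption of exactly specified regressions can be removed.

Our main contributions are the following.

- We prove a dichotomy for all continuous activations (Theorem 2). Either a fixed bounded architecture makes the unconditional estimator identically 1, or all such architectures have estimation error $O_p(n^{-1/2})$ on compactly supported densities, apart from regression approximation error.
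- For activations with a kink, such as ReLU and ELU, and regression classes of finite VC dimension, we show that the estimator tends to 1 for every density (Theorem 3). The reframed GES then returns the complete graph.
- For nonpolynomial activations on the good side of the dichotomy, we restore the guarantee for the search on faithful, compactly supported densities (Theorem 4).
- We show that networks of depth $L$ on $p$-dimensional inputs can need $(2^L/(10pL))^p$ observations, up to a constant factor, even with analytic activations (Theorem 5).

## 2 Background and Related Work

### 2.1 Preliminaries and Notations

Fix a continuous activation $\sigma:\mathbb R\to\mathbb R$. Let $\mathcal N_q(m,B)$ be the set of functions on $\mathbb R^q$ computed by feedforward networks with $m$ units and all coefficients in $[-B,B]$. Each unit applies $\sigma$ to an affine function of the input and the earlier units. The output is affine in the input and the units. We omit $q$ when it is clear.

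A *network class* is a subset of some $\mathcal N_q(m,B)$ given by a compact set of coefficient vectors. Multilayer perceptrons (MLPs) with bounded coefficients are examples. Bounded linear combinations, compositions and bounded affine changes of input keep us inside some larger $\mathcal N(m',B')$.

Throughout, $(X,Y,Z)$ has a law $P$ with a Lebesgue density, and $(x_i,y_i,z_i)_{i\le n}$ is an i.i.d. sample. We write $\|\cdot\|$ for the $L^2(P)$ norm, $\|\cdot\|_Q$ for the supremum norm on a set $Q$, and $|\cdot|$ for the Euclidean norm. Population and sample correlations are $\rho$ and $\hat\rho$. Either is set to 0 when a variance vanishes.

Given test classes $\mathcal F,\mathcal G$ and regression classes $\mathcal H,\mathcal L$, the NCD estimator is
$$
\hat S_n=\sup_{f\in\mathcal F,\,g\in\mathcal G}\hat\rho^2\big(f(X,Z)-\hat h_f(Z),\;g(Y,Z)-\hat l_g(Z)\big).\tag{1}
$$
Here $\hat h_f\in\mathcal H$ and $\hat l_g\in\mathcal L$ are least squares fits to $f$ and $g$ on the sample. Our results hold for every choice of minimizers. With $r_f=f-\mathbb E[f\mid Z]$, the population value is
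$$
S_{\rm net}=\sup_{f\in\mathcal F,\,g\in\mathcal G}\rho^2(r_f,r_g).
$$
The same supremum over all square integrable $f,g$ vanishes exactly when $X\perp\!\!\!\perp Y\mid Z$ (Daudin, 1980).

The *relative regression error* is the smallest $\kappa$ such that
$$
\min_{h\in\mathcal H}\|h-\mathbb E[f\mid Z]\|\le\kappa\|r_f\|\quad\text{for all }f\in\mathcal F,
$$
and likewise for $\mathcal G,\mathcal L$. We put $\kappa=\infty$ if there is none. Condition C4 of Shen et al. (2022) requires every such conditional mean to lie in the regression class, so it implies $\kappa=0$. When $Z$ is empty, the regressions are dropped and $\kappa=0$.

### 2.2 Related Work on Causal Discovery

Nandy et al. (2018) relate the moves of Gaussian GES to partial correlations. Aragam (2024) obtains a nonparametric version through Bayesian model comparison.

The reframed GES of Shen et al. (2022) starts from the empty graph. It inserts edges while some valid insertion has a statistic above a threshold $\tau$, and then deletes edges while some valid deletion has a statistic below $\tau$. We use their Theorem 2, which our counterexamples do not affect. Suppose the distribution is Markov and faithful to a DAG and, with probability tending to one, the statistics lie below $\tau$ for conditionally independent triples and above $\tau$ for the others. That theorem says the search then recovers the equivalence class with probability tending to one.

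### 2.3 Related Work on Maximal Correlation

The unrestricted population measure is the squared conditional maximal correlation (see Yu, 2018). For empty $Z$, (1) is the unregularized one-component objective of deep canonical correlation analysis (Andrew et al., 2013), squared.

Sample canonical correlations are known to degenerate over infinite-dimensional linear spaces (Leurgans et al., 1993), which is why kernel versions are regularized (Bach and Jordan, 2002; Fukumizu et al., 2007). Our classes have a fixed, finite number of bounded parameters. Shah and Peters (2020), Boeken et al. (2026) and Sutherland (2026) prove limits on conditional independence testing that arise from continuous conditioning variables. Our obstruction already appears for two independent uniform variables with no conditioning.

Normalized classes also govern likelihood ratios in unidentifiable models. Fukumizu (2003) proves divergence results for neural networks, and Rynkiewicz (2012) controls overfitting for shallow networks under regularity assumptions. Watanabe (2009) handles analytic models by resolution of singularities, and is the closest precedent for our positive result in the analytic case. The inequality for analytic families in Proposition 1(i) is of a known type (Fefferman and Narasimhan, 1995; Françoise and Yomdin, 1997); we include a short proof.

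We also borrow two devices from approximation theory: finite differences of activations (Leshno et al., 1993; Petersen et al., 2021) and repeated squaring (Rolnick and Tegmark, 2018). To our knowledge, the dichotomy for arbitrary continuous activations and its consequences for (1) are new.

## 3 A Dichotomy for the NCD Estimator

### 3.1 Regular Activations

We begin with a counterexample to Shen et al. (2022, Theorem 5). Let $X,Y,Z$ be independent and uniform on $[0,1]$. Take the ReLU networks
$$
f_{t,s}(x)=(x-t+s)_+-2(x-t)_++(x-t-s)_+,\qquad (t,s)\in[0,1]^2,
$$
the same functions of $y$, and constant regressors in $[0,1]$. The parameter sets are compact, the functions are continuous and bounded, and each conditional mean is represented uniquely. Thus their conditions C1–C4 hold, and the population value is 0.

For $t=x_1$ and small $s>0$, however, $f_{t,s}$ is nonzero only at the first observation. The same can be arranged for $y$. Hence $\hat S_n=1$ almost surely for every $n\ge2$. The published proof passes from uniform convergence of a numerator and a denominator to convergence of their ratio, which needs the denominator to be bounded away from zero.

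The following property rules out such narrow peaks. It is the analogue for networks of Markov's inequality for polynomials.

**Definition 1 (Regular activation).** A continuous activation $\sigma$ is *regular* if for all $m,B$ there is $C<\infty$ such that every $f\in\mathcal N_1(m,B)$ satisfies
$$
|f(s)-f(t)|\le C\,|s-t|\,\|f\|_{[0,1]}\qquad\text{for all }s,t\in[0,1].\tag{2}
$$

The next proposition settles regularity for the usual activations. Proofs of all results are in Appendix A.

**Proposition 1.** *(i) Every real analytic activation is regular. (ii) Every regular activation is infinitely differentiable.*

Thus tanh, the logistic sigmoid, softplus, GELU and SiLU are regular, while ReLU, leaky ReLU, ELU and softsign are not. Infinite differentiability is not sufficient. For $\sigma(u)=e^{-1/u}\mathbf 1\{u>0\}$, the single unit $f(t)=\sigma(\beta t)$ has $f'(1)/\|f\|_{[0,1]}=1/\beta$, which is unbounded as $\beta\downarrow0$.

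### 3.2 The Dichotomy

Although (2) involves only functions of one variable, it determines the behavior of the estimator in every dimension.

**Theorem 2.** *Let $\sigma$ be continuous.*

*(i) Suppose $\sigma$ is not regular. There are $m,B$, depending only on $\sigma$, with the following property. If $Z$ is empty and the test classes contain $\mathcal N(m,B)$, then for every density and every $n\ge2$,*
$$\hat S_n=1\quad\text{almost surely}.$$
*If $\sigma$ is not infinitely differentiable, the networks with one hidden layer suffice.*

*(ii) Suppose $\sigma$ is regular. For all network classes $\mathcal F,\mathcal G,\mathcal H,\mathcal L$ with activation $\sigma$ and every compactly supported density, with $Z$ empty or not,*
$$|\hat S_n-S_{\rm net}|\le 2\kappa+O_p(n^{-1/2}).$$

Part (ii) needs neither identifiable parameters nor a lower bound on the residual variances. The two parts together show that consistency on a single distribution forces the parametric rate. If all network classes with activation $\sigma$ are consistent for two independent uniform variables, then $\sigma$ is regular and (ii) applies.

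**Remark 1.** Compact support cannot simply be dropped from (ii). There are independent heavy-tailed $X,Y$ for which two tanh units with bounded weights give $\hat S_n\to1$ in probability (Appendix A.7).

## 4 Consequences for the Reframed GES

### 4.1 Activations with a Kink

Theorem 2(i) isolates a single observation. When $Z$ is nonempty, a flexible regressor could fit that observation and remove it from the residual. One might therefore hope to repair the conditional estimator by making the regression networks larger than the test networks. We show that no fixed size is enough.

**Definition 2 (Kink).** The activation $\sigma$ has a *kink of order $r\ge1$* at $u_0$ if it is $C^r$ on a punctured neighborhood of $u_0$ and $\sigma^{(r)}$ has distinct finite one-sided limits there.

ReLU has a kink of order 1, and the standard ELU has one of order 2. Suppose $\sigma$ is glued from finitely many analytic pieces, each extending analytically past its endpoints. Then it is either analytic or has a kink, so it is regular exactly when it is analytic.

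We say that a regression class has *finite VC dimension* if its level sets $\{h>t\}$ and $\{h<t\}$, $t\in\mathbb R$, do. This holds for every fixed architecture whose activation is built from arithmetic, exponentials, logarithms and finitely many cases (Macintyre and Sontag, 1993).

**Theorem 3.** *Let $\sigma$ have a kink of order $r$ at $u_0$. Let the test classes be MLPs of any fixed depth, with at least $4r$ units in the first hidden layer and coefficients ranging over $[-B,B]$, where $B>|u_0|$. Let the regression classes contain 0 and have finite VC dimension. Then $\hat S_n\to1$ in probability for every density.*

*Consequently, for every density on finitely many nodes and every fixed $\tau<1$, the reframed GES with these statistics returns the complete graph with probability tending to one.*

The test networks select a short interval of one coordinate of $Z$. In a large sample, some such interval contains a long run of observations on which $X$ and $Y$ happen to fluctuate together. The signs of these fluctuations are independent of $Z$, so no fixed regression class can remove them.

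### 4.2 Regular Activations

The conditional mean of a network is rarely another network, so $\kappa=0$ is a restrictive assumption. Universal approximation does not directly make $\kappa$ small either, because $\|r_f\|$ can be arbitrarily small. Regularity supplies the missing uniformity.

**Theorem 4.** *Let $\sigma$ be regular and not a polynomial, and let the data have a compactly supported density.*

*(i) For any test network classes and any $\varepsilon>0$, there are $m,B$ such that $\kappa\le\varepsilon$ whenever the regression classes contain $\mathcal N(m,B)$.*

*(ii) Suppose the distribution is Markov and faithful to a DAG. There are fixed network classes and a threshold $\tau>0$, depending on the distribution, for which the reframed GES recovers the true equivalence class with probability tending to one.*

## 5 A Lower Bound on the Sample Size

The constant in Theorem 2(ii) depends on the architecture. This dependence cannot be polynomial in the number of parameters.

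**Theorem 5.** *Let $\sigma$ be $C^2$ near a point $u_0$ with $\sigma''(u_0)\ne0$. Let the test classes be MLPs with $L$ hidden layers, the first of width $2p$ and the others of width 2, with coefficients ranging over $[-B,B]$, where $B>|u_0|$. Let $Z$ be empty, and let $X,Y\in[0,1]^p$ have marginal densities bounded by $M$. For every $n\ge2$,*
$$
\mathbb P\big(\hat S_n\ge1-32\cdot3^{-pL}\big)\;\ge\;1-2Mn\left(\frac{10pL}{2^L}\right)^{p}.
$$

Every regular activation that is not affine has such a point $u_0$. For example, take independent uniform vectors with $p=10$, and $L=14$. Each test network has 46 hidden units. With $10^9$ observations, the estimator still exceeds $0.99$ with probability above $0.95$.

**Remark 2.** The exponent $pL$ is optimal up to a constant factor for a statement covering all these activations. For $\sigma(u)=u^2$ and uniform marginals, $2^{O(pL)}$ observations give any fixed accuracy and confidence (Appendix A.7).

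## 6 Conclusion

A Markov inequality for univariate networks separates the activations for which the NCD estimator can be identically 1 from those for which it has parametric estimation error on compactly supported densities. ReLU lies on the first side, and fixed regression networks do not change the outcome. Analytic activations lie on the second, with a sample requirement that can be exponential in depth.

These results concern the exact supremum (1), which is the object of the original consistency theorem. The experiments of Shen et al. (2022) use a small number of gradient steps, and we make no claim about that procedure. Our results do show that, for ReLU, it cannot be justified as an approximation to (1). We leave open which smooth nonanalytic activations are regular, and whether Theorem 2(ii) extends to unbounded data with light tails.

## References

- G. Andrew, R. Arora, J. Bilmes and K. Livescu. Deep canonical correlation analysis. *ICML*, 2013.
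- B. Aragam. Greedy equivalence search for nonparametric graphical models. arXiv:2406.17228, 2024.
- F. Bach and M. Jordan. Kernel independent component analysis. *JMLR*, 2002.
- P. Boeken, E. Skapinakis, K. Genin and J. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.
- D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 2002.
- J. J. Daudin. Partial association measures and an application to qualitative regression. *Biometrika*, 1980.
- C. Fefferman and R. Narasimhan. Bernstein's inequality and the resolution of spaces of analytic functions. *Duke Math. J.*, 1995.
- J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, 1997.
- K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.*, 2003.
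- K. Fukumizu, F. Bach and A. Gretton. Statistical consistency of kernel canonical correlation analysis. *JMLR*, 2007.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- S. Leurgans, R. Moyeed and B. Silverman. Canonical correlation analysis when the data are curves. *JRSS B*, 1993.
- A. Macintyre and E. Sontag. Finiteness results for sigmoidal "neural" networks. *STOC*, 1993.
- P. Nandy, A. Hauser and M. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Ann. Statist.*, 2018.
- P. Petersen, M. Raslan and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 2021.
- D. Rolnick and M. Tegmark. The power of deeper networks for expressing natural functions. *ICLR*, 2018.
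- J. Rynkiewicz. General bound of overfitting for MLP regression models. *Neurocomputing*, 2012.
- R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.
- X. Shen, S. Zhu, J. Zhang, S. Hu and Z. Chen. Reframed GES with a neural conditional dependence measure. *UAI*, 2022. arXiv:2206.08531.
- D. J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
- L. Yu. On conditional correlations. arXiv:1811.03918, 2018.

## A Proofs

Write $\Delta_\delta u(t)=u(t+\delta)-u(t)$, and let $e_1$ be the first basis vector of $\mathbb R^n$. We use two elementary facts.

**(F1)** If $\|\Delta_\delta^k\sigma\|_I=O(\delta^k)$ as $\delta\downarrow0$ for every $k$ and every compact interval $I$, then $\sigma\in C^\infty$. Indeed, every distributional derivative of $\sigma$ is then locally bounded.

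**(F2)** If two vectors lie within distance $\varepsilon|e|$ of a vector $e\ne0$, their squared cosine is at least $1-4\varepsilon^2$. This follows from the triangle inequality for the sine of the angle between lines.

### A.1 Proof of Proposition 1

**(i)** The network output $F(\theta,t)$ is real analytic in the coefficients $\theta$ and the input $t$. By compactness, it suffices to prove (2) for $\theta$ near a fixed $\theta_0$. The function $F$ has a bounded holomorphic extension to $U\times D$, where $U$ is a complex ball around $\theta_0$ and $D$ is a complex neighborhood of $[0,1]$.

Let $\mathcal M$ be the closed linear span of $\{F(\cdot,t):t\in[0,1]\}$ in the Banach space of bounded holomorphic functions on $U$. By Cauchy's estimates, difference quotients in $t$ converge in norm. So the functions $\partial_tF(\cdot,t)$, $t\in[0,1]$, form a bounded subset of $\mathcal M$.

The ring of holomorphic germs at $\theta_0$ is Noetherian. Hence finitely many $G_1,\dots,G_N\in\mathcal M$ generate the ideal generated by the germs of $\mathcal M$. Put $\Gamma=\max_j|G_j|$. The sets
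$$
\{G\in\mathcal M:\ |G(\theta)|\le k\,\Gamma(\theta)\text{ for all }\theta\in U\text{ with }|\theta-\theta_0|<1/k\},\qquad k\ge1,
$$
are closed, convex and symmetric, and they cover $\mathcal M$. By Baire's theorem one of them contains a ball around 0. Thus there are $C>0$ and a neighborhood $U'$ of $\theta_0$ such that
$$
|G(\theta)|\le C\,\|G\|_U\,\Gamma(\theta)\qquad(G\in\mathcal M,\ \theta\in U').\tag{3}
$$

Choose finite linear combinations $G_j'$ of the functions $F(\cdot,t)$ with $\|G_j-G_j'\|_U\le1/(2C)$. By (3), $\Gamma\le\max_j|G_j'|+\Gamma/2$ on $U'$. Hence $\Gamma(\theta)\le C'\|F(\theta,\cdot)\|_{[0,1]}$. Applying (3) to $G=\partial_tF(\cdot,t)$ proves (2).

**(ii)** For fixed $k$ and $\delta\le1$, the functions $\Delta_\delta^k\sigma$ lie in one set $\mathcal N_1(m,B)$. Rescaling (2) to the interval $[a,b+1]$ gives
$$
\|\Delta_\delta^{k+1}\sigma\|_{[a,b]}\le C\delta\,\|\Delta_\delta^{k}\sigma\|_{[a,b+1]},
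$$
with $C$ independent of $\delta$. Induction on $k$ and (F1) finish the proof. ∎

### A.2 Proof of Theorem 2(i)

Write $v_j\rightharpoonup v$ for weak-* convergence in $L^\infty$. For bounded sequences it suffices to test against smooth compactly supported functions.

**Lemma 6.** *If $\sigma$ is not regular, there are $m,B$ and scalar multiples $v_j$ of members of $\mathcal N_1(m,B)$ such that*
$$
\sup_j\|v_j\|_{[-1,1]}<\infty,\qquad v_j(0)=1,\qquad v_j\rightharpoonup0\ \text{ on }[-1,1].
$$
*If $\sigma\notin C^\infty$, the networks have one hidden layer.*

*Proof.* **Case 1: $\sigma\notin C^\infty$.** By (F1), there are $k$, a compact interval $I_0$ and $\delta_j\downarrow0$ with $\delta_j^{-k}\|u_j\|_{I_0}\to\infty$, where $u_j=\Delta_{\delta_j}^k\sigma$.

We use the usual point selection of blow-up arguments. Let $I$ be a compact interval with $I_0$ in its interior, and put $d(s)=\operatorname{dist}(s,\partial I)$. Let $s_j$ maximize $d(s)^k|u_j(s)|$ on $I$, with maximum $M_j$. Then $M_j/\delta_j^k\to\infty$. Set $d_j=d(s_j)$ and
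$$
v_j(t)=u_j(s_j+d_jt/2)\,/\,u_j(s_j).
$$
We have $v_j(0)=1$, and maximality gives $|v_j|\le2^k$ on $[-1,1]$.

For $\varphi\in C_c^\infty(-1,1)$, move the $k$ differences from $\sigma$ onto $\varphi$. Their step in the variable $t$ is $2\delta_j/d_j$, and $\sigma$ is evaluated only on a fixed bounded interval. Therefore
$$
\Big|\int v_j\varphi\Big|\le\frac{C\,(2\delta_j/d_j)^k\,\|\varphi^{(k)}\|_{L^1}}{|u_j(s_j)|}=\frac{C\,(2\delta_j)^k\,\|\varphi^{(k)}\|_{L^1}}{M_j}\to0.
$$
The numerator of $v_j$ has $k+1$ units in one hidden layer and bounded coefficients.

**Case 2: $\sigma\in C^\infty$.** Since (2) fails, there are $f_j$ in one set $\mathcal N_1(m_0,B_0)$ and $\delta_j\in(0,1]$ such that
$$
\frac{M_j}{\delta_j\|f_j\|_{[0,1]}}\to\infty,\qquad\text{where }M_j=\|\Delta_{\delta_j}f_j\|_{[0,1-\delta_j]}.
$$
As $M_j\le2\|f_j\|_{[0,1]}$, we have $\delta_j\to0$. Let $s_j$ attain $M_j$. For large $j$, choose a sign so that $s_j\pm[0,1/4]\subseteq[0,1-\delta_j]$, and put
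$$
w_j(s)=\Delta_{\delta_j}f_j(s_j\pm s)\,/\,\Delta_{\delta_j}f_j(s_j).
$$
Then $w_j(0)=1$ and $|w_j|\le1$ on $[0,1/4]$. For $\varphi\in C_c^\infty(0,1/4)$,
$$
\Big|\int w_j\varphi\Big|\le\delta_j\|f_j\|_{[0,1]}\,\|\varphi'\|_{L^1}/M_j\to0.
$$

It remains to move the peak into the interior. By Proposition 1(i), $\sigma$ is not affine, so $\sigma''(u_0)\neq0$ for some $u_0$. For a small fixed $\beta>0$ and a suitable $c$, the even function
$$
\psi(t)=c\,[\sigma(u_0+\beta t)+\sigma(u_0-\beta t)-2\sigma(u_0)]
$$
satisfies $\psi(0)=0$, $\psi(1)=1/4$ and $\psi'>0$ on $(0,1]$. Take $v_j=w_j\circ\psi$. For $\varphi\in L^1[-1,1]$, a change of variables gives $\int v_j\varphi=\int w_j\tilde\varphi$ with a fixed $\tilde\varphi\in L^1[0,1/4]$. So $v_j\rightharpoonup0$. These networks have $2m_0+2$ units and bounded coefficients. ∎

We now prove the theorem. By using only first coordinates, we may take $X$ and $Y$ to be scalar. For $|\beta|,|t_0|\le1$, the function $v_j(\beta x+t_0)$ is a multiple of a member of $\mathcal N_1(m,2B)$. We show that, almost surely, the sample vectors of these functions approximate $e_1$ arbitrarily well after scaling and adding a constant. The same then holds for $Y$, and $\hat S_n=1$ follows.

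Pass to a subsequence along which the positive parts $v_j^+$ have a weak-* limit $w\ge0$. Since $v_j\rightharpoonup0$, the negative parts have the same limit.

**Concentration: $w=0$.** Then $v_j\to0$ in $L^1$. Almost surely the $x_i$ are distinct. For small $\beta_0>0$,
$$
\int_0^{\beta_0}\sum_{i\ge2}|v_j(\beta(x_i-x_1))|\,d\beta\to0.
$$
Hence there are $\beta_j\in(0,\beta_0)$ for which the sample vector of $v_j(\beta_j(x-x_1))$ tends to $e_1$.

**Oscillation: $w\ne0$.** Choose $c>0$ such that $\{w>2c\}$ has positive measure, and let $K$ bound all $|v_j|$. We have $v_j^+\le c+K\mathbf 1\{v_j\ge c\}$. So every weak-* limit point of $\mathbf 1\{v_j\ge c\}$ is positive almost everywhere on $\{w>2c\}$. The same holds for $\mathbf 1\{v_j\le-c\}$.

Fix $\eta>0$. Partition $[c,K]$ and $[-K,-c]$ into finitely many intervals of length at most $\eta c$, and pass to a subsequence along which all the corresponding indicators converge. We obtain intervals $I_+\subseteq[c,K]$ and $I_-\subseteq[-K,-c]$ and a set $E$ of positive measure such that
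$$
\mathbf 1\{v_j\in I_\pm\}\rightharpoonup w_\pm,\qquad w_+,w_->0\ \text{ on }E.
$$

Product test functions span a dense subspace of $L^1([-1,1]^n)$. Therefore
$$
\mathbf 1\{v_j(t_1)\in I_+\}\prod_{i\ge2}\mathbf 1\{v_j(t_i)\in I_-\}\ \rightharpoonup\ w_+(t_1)\prod_{i\ge2}w_-(t_i).
$$
Integrate over the subset of $E^n$ on which the left side vanishes for all $j$. The limit is positive on that subset, so the subset is null. Thus, for almost every $(t_i)\in E^n$, some $j$ has $v_j(t_1)\in I_+$ and $v_j(t_i)\in I_-$ for all $i\ge2$. After scaling and adding a constant, this vector is within $\eta\sqrt n$ of $e_1$.

Let $t_0\in(-1,1)$ be a Lebesgue density point of $E$, and put $t_i=t_0+\beta x_i$. For each $\beta>0$ this random vector has a density. The probability that it lies in $E^n$ tends to 1 as $\beta\downarrow0$. So almost surely an approximation within $\eta\sqrt n$ exists for some $\beta\in\{1,1/2,1/3,\dots\}$. Let $\eta\downarrow0$ along a sequence. ∎

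### A.3 Proof of Theorem 2(ii)

Let $Q\subset\mathbb R^q$ be a closed cube containing the support of $P$. We view all networks as functions on $Q$.

**Lemma 7.** *If $\sigma$ is regular, then for all $m,B,k$ there is $C$ such that*
$$\|u\|_{C^k(Q)}\le C\|u\|\qquad\text{for all }u\in\mathcal N_q(m,B).$$

*Proof.* All networks are smooth by Proposition 1(ii). The restrictions $t\mapsto u(a+t(b-a))$, with $a,b\in Q$, lie in one set $\mathcal N_1(m,B')$. They therefore satisfy (2) with a common constant $C_0\ge1$.

Segments parallel to the axes give $\|\partial_iu\|_Q\le C\|u\|_Q$. This inequality also holds, with a larger constant, for finite differences of $u$ of any fixed order, since those lie in a larger network class. Dividing by the step sizes and passing to the limit, we obtain by induction
$$
\|u\|_{C^k(Q)}\le C_k\|u\|_Q\qquad\text{for every }k.\tag{4}
$$

Let $\lambda=1-1/(2C_0)$. By (2), the supremum of $|u|$ on a segment is at most twice its supremum on the initial fraction $\lambda$ of that segment. Iterating, with $\gamma=\log2/\log(1/\lambda)$, gives
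$$
\|u\|_{a+s(Q-a)}\ge\tfrac12s^\gamma\|u\|_Q\qquad(a\in Q,\ 0<s\le1).\tag{5}
$$

By (4), it remains to prove $\|u\|_Q\le C\|u\|$. Otherwise, some sequence $u_j/\|u_j\|_Q$ tends to 0 in $L^2(P)$. By (4) and the Arzelà–Ascoli theorem, a subsequence converges in every $C^k(Q)$. Its limit $u$ satisfies (5), has $\|u\|_Q=1$, and vanishes $P$-almost everywhere.

The zero set of $u$ thus has positive Lebesgue measure. The gradient of a smooth function vanishes almost everywhere on its zero set. Applying this repeatedly, all derivatives of $u$ vanish at some interior point $a$ of $Q$. Taylor's theorem at $a$ contradicts (5). ∎

**Relative deviations.** Choose $\mathcal D=\mathcal N_q(m,B)$ containing the constant 1, all differences $f-h$, $g-l$, $h-h'$ and $l-l'$, and their centered versions. Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. Let $D_n$ be the smallest number such that
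$$
|\langle u,v\rangle_n-\langle u,v\rangle|\le D_n\|u\|\,\|v\|\qquad(u,v\in\mathcal D).\tag{6}
$$

By Lemma 7, members of $\mathcal D$ with norm zero vanish on $Q$. For the others, the products $uv/(\|u\|\|v\|)$ are bounded in the Sobolev space $H^k(Q)$. For $k>q/2$, point evaluations are uniformly bounded in the dual of this Hilbert space. Their centered empirical mean therefore has expected squared norm $O(1/n)$. Hence $D_n=O_p(n^{-1/2})$.

We may assume that $\kappa\le1$, since the theorem is otherwise trivial, and that $D_n\le1/4$.

**The regression step.** Fix $f$. Put $h^*=\mathbb E[f\mid Z]$, and let $h^\circ\in\mathcal H$ be closest to $h^*$. Write
$$
R=\|r_f\|,\qquad a=\|\hat h_f-h^*\|,\qquad a^\circ=\|h^\circ-h^*\|\le\kappa R,\qquad e=\hat h_f-h^\circ.
$$
The least squares property gives $\langle e,e\rangle_n-2\langle e,f-h^\circ\rangle_n\le0$. The population version of this expression equals $a^2-(a^\circ)^2$, because $r_f$ is orthogonal to all functions of $Z$. Also $\|e\|\le a+a^\circ$ and $\|f-h^\circ\|\le R+a^\circ$. So (6) yields
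$$
a^2-(a^\circ)^2\le D_n(a+a^\circ)(a+3a^\circ+2R).
$$
It follows that
$$
a\le a^\circ+\frac{D_n(4a^\circ+2R)}{1-D_n}\le(\kappa+12D_n)R.
$$

**Conclusion.** If $R=0$, then $f-\hat h_f$ has norm zero and vanishes on $Q$. Such an $f$ contributes 0 to both suprema.

Otherwise, the centered version of $f-\hat h_f$ is $r_f$ plus an orthogonal vector of norm at most $a$. Its angle with $r_f$ is therefore at most $\kappa+12D_n$. The same argument applies to $g$. Since $\cos^2$ is 1-Lipschitz,
$$
|\rho^2(f-\hat h_f,\,g-\hat l_g)-\rho^2(r_f,r_g)|\le2\kappa+24D_n.
$$

Finally, (6) shows that for centered $u,v\in\mathcal D$ the sample and population covariances differ by at most $(D_n+D_n^2)\|u\|\|v\|$. Replacing $\rho$ by $\hat\rho$ thus costs at most an absolute constant times $D_n$. Taking suprema over $f$ and $g$ proves the theorem. ∎

### A.4 Proof of Theorem 3

Call a vector in $\mathbb R^n$ *attainable* if it is a limit of scalar multiples of sample vectors of test networks. The bound on the output layer is irrelevant here, since that layer can be scaled down. Superscript 1 denotes a first coordinate.

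**Step 1: intervals are attainable.** Fix the sample, a number $a$, and $t<t'$ different from all $z_i^1$. We claim that
$$
\big((x_i^1-a)\,\mathbf 1\{t<z_i^1<t'\}\big)_{i\le n}\tag{7}
$$
is attainable.

For small $\lambda>0$, the points $s_i=u_0+\lambda(z_i^1-t)$ lie where $\sigma$ is $C^r$. As $\delta\downarrow0$,
$$
\delta^{-r}\big[\Delta_\delta^{r-1}\sigma(s_i+\delta(x_i^1-a))-\Delta_\delta^{r-1}\sigma(s_i)\big]\to(x_i^1-a)\,\sigma^{(r)}(s_i).
$$
The bracket uses $2r$ units, with small input weights and biases near $u_0$. Subtract the corresponding expression for $t'$, and let $\lambda\downarrow0$. The limit is (7) multiplied by the jump of $\sigma^{(r)}$.

For deeper networks, choose $u_1\in(-B,B)$ near $u_0$ with $\sigma'(u_1)\ne0$. Such a point exists, since otherwise $\sigma^{(r)}$ would vanish on both sides of $u_0$. As $[\sigma(u_1+\delta F)-\sigma(u_1)]/\delta\to\sigma'(u_1)F$, adding a layer preserves attainability. This proves the claim, and the same claim holds for $Y$.

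If $Z$ is empty, use $x_i^1$ in place of $z_i^1$, and similarly for $Y$. Then $e_1$ is almost surely attainable on both sides, so $\hat S_n=1$. From now on $Z$ is nonempty. Fix $\eta\in(0,1)$.

**Step 2: long runs with random signs.** For almost every value of $Z$, the conditional law of $(X^1,Y^1)$ has a density. Its support therefore contains two points that differ in both coordinates. Hence there are rationals $a,b$ and nonzero rationals $a',b'$ for which both of the disjoint events
$$
R_\pm=\Big\{\Big|\frac{X^1-a}{a'}\mp1\Big|<\eta,\ \ \Big|\frac{Y^1-b}{b'}\mp1\Big|<\eta\Big\}
$$
have positive conditional probability. By countability, one choice of these rationals works on a set of values of $Z$ of positive probability. Fix that choice.

Put $p_\pm(Z)=\mathbb P(R_\pm\mid Z)$ and $p_0=\min(p_+,p_-)$. Using auxiliary randomness, *mark* each observation in $R_\pm$ with probability $p_0(z_i)/p_\pm(z_i)$, and give it the sign $\epsilon_i=\pm1$. Given all the $z_i$ and all the marks, the signs of the marked observations are independent and uniform.

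For every fixed $k$, with probability tending to one, some $k$ observations that are consecutive in the order of $z_i^1$ are all marked. To see this, transform $Z^1$ to be uniform, and let $\pi(t)$ be the probability of a mark given $Z^1=t$. Choose $c>0$ such that $E=\{\pi>c\}$ has positive measure. By the density theorem, $E$ fills more than a fraction $1-1/(2k)$ of some interval $J$.

Divide the observations in $J$ into consecutive blocks of size $k$. By the law of large numbers, at least $n|J|/(2k)-o(n)$ blocks lie entirely in $E$. Given the $z_i^1$, these blocks are independently fully marked, each with probability at least $c^k$. So a marked run exists with probability tending to one. Let $W$ be the first one. It depends only on the $z_i$ and the marks.

**Step 3: the regressors cannot fit the signs.** Let $\gamma$ be the supremum of $k^{-1}|\sum_{i\in W}\epsilon_i\mathbf 1\{z_i\in A\}|$ over all level sets $A$ of members of $\mathcal H\cup\mathcal L$. By Sauer's lemma and Hoeffding's inequality, we can choose $k$ so that $4\sqrt\gamma\le\eta$ with conditional probability at least $1-\eta$. This choice depends only on $\eta$ and the VC dimensions.

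Take a regressor $h$ that is not zero on $W$, and rescale it so that $\sum_{i\in W}h(z_i)^2=k$. At most $k/t^2$ indices in $W$ have $|h(z_i)|>t$. Integrating over the level sets of the positive and negative parts of $h$ gives
$$
\Big|\sum_{i\in W}\epsilon_ih(z_i)\Big|\le2k\int_0^\infty\min(\gamma,t^{-2})\,dt=4k\sqrt\gamma.
$$
Identify functions with their sample vectors, and put $e=(\epsilon_i\mathbf 1\{i\in W\})_{i\le n}$. On the event $4\sqrt\gamma\le\eta$ we have shown that
$$
|e\cdot h|\le\eta\sqrt k\,|h|\qquad\text{for all }h\in\mathcal H\cup\mathcal L.\tag{8}
$$

**Step 4: the residuals nearly coincide.** By Step 1, there are a test network $f$ and a scalar $c_f\neq0$ with $|c_ff-e|\le\eta\sqrt k$. Since $0\in\mathcal H$, we have $|f-\hat h_f|\le|f|$. Together with (8), this gives
$$
|c_f\hat h_f|^2\le2\,(c_ff)\cdot(c_f\hat h_f)\le4\eta\sqrt k\,|c_f\hat h_f|.
$$
So $c_f(f-\hat h_f)$ is within $5\eta\sqrt k$ of $e$. The same holds for a multiple of some $g-\hat l_g$.

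Centering does not increase distances. For $n\ge2k$, the centered version of $e$ has squared length at least $k-k^2/n\ge k/2$. By (F2),
$$
\liminf_{n\to\infty}\mathbb P\big(\hat S_n\ge1-200\eta^2\big)\ge1-\eta.
$$
Since $\eta$ is arbitrary, $\hat S_n\to1$ in probability.

There are finitely many triples, so with probability tending to one all the statistics exceed $\tau$. Every incomplete DAG admits an edge insertion. The forward phase therefore reaches the complete graph, and the backward phase deletes nothing. ∎

### A.5 Proof of Theorem 4

We use the theorem of Leshno et al. (1993): for continuous nonpolynomial $\sigma$, networks with one hidden layer are dense in the continuous functions on every compact set. They are therefore dense in $L^2$ of every compactly supported law.

**(i)** Let $Q$ be a cube containing the support, and fix $x_0$ in its projection onto the $x$-coordinates. For $f\in\mathcal F$, put $u_f(x,z)=f(x,z)-f(x_0,z)$. These functions lie in one network class, and $r_{u_f}=r_f$. We claim that
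$$
\|u_f\|_Q\le C\|r_f\|\qquad(f\in\mathcal F).\tag{9}
$$

Otherwise, by (4), some sequence $u_f/\|u_f\|_Q$ converges in $C^1(Q)$ to a function $u$ with
$$\|u\|_Q=1,\qquad u(x_0,\cdot)=0,\qquad r_u=0.$$
The last property says that $u$ equals a function of $Z$ almost surely. A gradient vanishes almost everywhere on a level set, so Fubini's theorem gives $\nabla_xu=0$ $P$-almost everywhere.

Apply Lemma 7 to finite differences of $u_f$ and pass to the limit twice, first in the step size and then along the sequence. This gives $\|\partial_iu\|_Q\le C\|\partial_iu\|$ for every coordinate $i$. Hence $\nabla_xu=0$ on $Q$, and $u=u(x_0,\cdot)=0$. This contradiction proves (9).

By (4) and (9), the functions $u_f/\|r_f\|$ with $r_f\neq0$ form a relatively compact subset of $C(Q)$. Their conditional means given $Z$ are then relatively compact in $L^2$. So there are finitely many networks $h_1,\dots,h_N$ such that each of these conditional means is within $\varepsilon$ of some $h_j$. For the appropriate $j$, the network
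$$
h=f(x_0,\cdot)+\|r_f\|\,h_j
$$
satisfies $\|h-\mathbb E[f\mid Z]\|\le\varepsilon\|r_f\|$. By (9), this also holds when $r_f=0$. Since $\|r_f\|$ is bounded, all these networks lie in one set $\mathcal N(m,B)$. The argument for $\mathcal G$ is the same.

**(ii)** For a conditionally independent triple, $S_{\rm net}=0$. For every other triple, Daudin's characterization gives square integrable $f,g$ with $\langle r_f,r_g\rangle\ne0$. This expression is continuous in $f$ and $g$, so they can be chosen to be networks.

There are finitely many triples. We can therefore fix test classes and $s>0$ such that $S_{\rm net}\ge s$ for all dependent triples. Use (i) to make $\kappa\le s/8$ for every triple, and put $\tau=s/2$. By Theorem 2(ii), with probability tending to one every statistic lies on the correct side of $\tau$. The result follows from Shen et al. (2022, Theorem 2). ∎

### A.6 Proof of Theorem 5

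Put $D=2^{L-1}$ and $r=pL/D$. We may assume that the stated probability bound is positive. Since $M\ge1$, this implies $r<1$ and $n\le2^{pL}$.

We use attainability as defined in Appendix A.4. Adding a constant preserves it, by a change of the output bias. As $\delta\to0$,
$$
\delta^{-2}\big[\sigma(u_0+\delta F)+\sigma(u_0-\delta F)-2\sigma(u_0)\big]\to\sigma''(u_0)F^2,
$$
and for small $\delta$ the hidden coefficients lie in $[-B,B]$. Applying this to each coordinate shows that the sample vector of
$$
G_1(x)=1+r^2-|x-x_1|^2/p
$$
is attainable with one hidden layer of width $2p$. Each further layer of width 2 attains $G_{\ell+1}=2G_\ell^2-1$. Thus $G_L=T_D(G_1)$ is attainable at depth $L$, where $T_D$ is the Chebyshev polynomial of degree $D$.

A ball of radius $r\sqrt p$ in $\mathbb R^p$ has volume at most $(\sqrt{2\pi e}\,r)^p\le(5r)^p$. Hence, with probability at least $1-2Mn(5r)^p$,
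$$
|x_i-x_1|\ge r\sqrt p\quad\text{and}\quad|y_i-y_1|\ge r\sqrt p\qquad\text{for all }i\ge2.
$$
This is the stated probability, since $5r=10pL/2^L$.

On this event $G_1(x_i)\in[0,1]$, so $|G_L(x_i)|\le1$ for $i\ge2$. Since $1+r^2\ge\cosh r$ for $r\le1$,
$$
G_L(x_1)\ge\cosh(Dr)\ge e^{pL}/2.
$$
After division by $G_L(x_1)$, the sample vector is within $2\sqrt n\,e^{-pL}$ of $e_1$. The same holds for $Y$. The centered version of $e_1$ has squared length at least $1/2$, so (F2) gives
$$
\hat S_n\ge1-32\,n\,e^{-2pL}\ge1-32\,(2/e^2)^{pL}\ge1-32\cdot3^{-pL}.\qquad∎
$$

### A.7 Proofs of the Statements in Remarks 1 and 2

**Remark 1.** Let $X=\exp(U^{-12})$ and $Y=\exp(V^{-12})$, where $U,V$ are independent and uniform on $[0,1]$. With probability tending to one, some observation $i$ has $u_i,v_i\le n^{-1/3}$, and all gaps among the $u_j$ and among the $v_j$ exceed $n^{-3}$. On this event, $|\log(x_j/x_i)|\ge cn^{4/3}$ for all $j\ne i$, with an absolute constant $c>0$.

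The network $\tanh(2x/x_i)-\tanh(x/x_i)$ has coefficients in $[-1,1]$. It equals $\tanh2-\tanh1$ at $x_i$ and is $O(\exp(-cn^{4/3}))$ at every other observation. The same construction applies to $Y$, so (F2) gives $\hat S_n\to1$ in probability.

**Remark 2.** For $\sigma(u)=u^2$, the test networks are polynomials of degree at most $2^L$. Let $\Phi$ list the orthonormal tensor Legendre polynomials of degree at most $2^L$ in each coordinate, first evaluated at $X$ and then at $Y$. Then $|\Phi|^2\le2(2^L+1)^{2p}$.

The empirical second moment matrix of $\Phi$ therefore has expected squared Frobenius error at most $4(2^L+1)^{4p}/n$. The Frobenius error bounds the relative deviations (6) for all these polynomials. As at the end of Appendix A.3, it follows that
$$
\mathbb E\,|\hat S_n-S_{\rm net}|\le C\,(2^L+1)^{2p}\,n^{-1/2}
$$
for an absolute constant $C$. ∎
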